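\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Tail}{\mathrm{Tail}}
\newcommand{\ECE}{\mathsf{ECE}}
\newcommand{\WL}{\mathrm{WL}}
\newcommand{\Refine}{\mathsf{Refine}}
\newcommand{\cn}[1]{\left\lVert #1\right\rVert_{\C}}

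\title{Omniprediction at the Oracle Cost of a Single Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gopalan, Hu, Kim, Reingold and Wieder showed that calibrated multiaccuracy gives omniprediction for the losses of Generalized Linear Models (GLMs), and that it can be reached with $O(1/\sigma^2)$ calls to a weak agnostic learner of advantage $\sigma$. For error $\eps$ this bound is at best $O(1/\eps^2)$. Their result suggested a tradeoff, in which GLM losses are cheap and general convex losses need the much costlier guarantee of multicalibration.

We improve both the generality and the cost. First, with the same learner and the same $O(1/\sigma^2)$ calls, we find a calibrated multiaccurate predictor that is an omnipredictor for \emph{all} convex Lipschitz losses. Second, if the learner finds a constant fraction of the best available correlation, then $O(1/\eps)$ calls suffice for all GLMs with Lipschitz transfer functions, and $O(\eps^{-1}\log(1/\eps))$ calls suffice for all smooth convex losses. Apart from this one logarithm, the bounds are optimal among algorithms that build their output from the learner's hypotheses, even when the algorithm has to handle only one known loss. In the same model, Loss Outcome Indistinguishability needs $\Omega(1/\eps^2)$ calls to a perfect learner, so it is quadratically more expensive than the omniprediction guarantee it implies.
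\end{abstract}

\section{Introduction}
\label{sec:intro}

Boosting minimizes a convex loss by repeatedly asking a weak learner for a hypothesis that correlates with the current gradient. Let $\ell(y,t)$ be the loss of action $t$ on label $y\in\{0,1\}$, let $\C$ be a base class, and let $\Lin(\C,B)$ be the set of linear combinations of $\C$ with $\ell_1$ norm at most $B$. Coming within $\eps$ of the best hypothesis in $\Lin(\C,B)$ takes $O(1/\eps^2)$ calls to the learner if $\ell$ is Lipschitz, and $O(1/\eps)$ calls if $\ell$ is smooth \cite{Zha03,SSZ10}. The questions put to the learner depend on $\ell$.

An \emph{omnipredictor} \cite{GKRSW22} is trained before the loss is known. It is a predictor $p:\X\to[0,1]$ such that, for every $\ell$ in a given family,
\[
 \E[\ell(\y,k_\ell(p(\x)))]\le \inf_{h\in\Lin(\C,B)}\E[\ell(\y,h(\x))]+\eps ,
\]
where $k_\ell(v)$ is the best action against a label that equals $1$ with probability $v$. We ask how many more calls to the learner this takes than minimizing one loss.

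The work of \cite{GKRSW22} obtains omniprediction for all convex Lipschitz losses from multicalibration \cite{HKRR18}. Gopalan, Hu, Kim, Reingold and Wieder \cite{GHKRW23} found a cheaper route, through a notion they call Loss Outcome Indistinguishability (Loss OI). For GLM losses, they show that calibration and $\C$-multiaccuracy imply Loss OI and hence omniprediction (their Theorem~5.3). Given a learner that returns correlation $\sigma$ whenever correlation $\rho$ is available, they achieve both conditions with $O(1/\sigma^2)$ calls (their Theorem~7.7). The count they record for multicalibration is $O(1/(\rho^2\sigma^4))$.

This route has two limitations. For losses outside the GLM family it needs a learner for a class derived from $\C$ and the losses, which can be much harder to learn than $\C$. It also gains nothing from smoothness: since $\sigma\le\rho\approx\eps$, the bound is no better than $1/\eps^2$, even for the squared and logistic losses.

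\subsection{Our Contributions}

We remove both limitations for convex losses. All our algorithms use a learner for $\C$ itself, under the original marginal distribution, and return a deterministic predictor.

\begin{itemize}
\item \textbf{Convex Lipschitz losses:} With the learner of \cite{GHKRW23} and $O(1/\sigma^2)$ calls, we find a predictor whose regret is at most $7LB\rho$ for every convex $L$-Lipschitz loss and every $B$ (Theorem~\ref{thm:lip}). The predictor is also calibrated and multiaccurate, so it keeps the guarantees of their algorithm.

\item \textbf{GLM losses:} Suppose that the learner finds a $\gamma$ fraction of the best correlation. After $T$ calls, one predictor has regret at most $2\beta B^2/(\gamma^2T)$, up to estimation errors, for every GLM with a $\beta$-Lipschitz transfer function (Theorem~\ref{thm:glm}). This holds for all $\beta$ and $B$ at once. The rate of \cite{GHKRW23} with this learner is $B/(\gamma\sqrt T)$.

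\item \textbf{Smooth convex losses:} The rate $1/T$ extends to all smooth convex losses, at the price of a factor $\log T$ (Theorem~\ref{thm:smooth}).
\end{itemize}

\paragraph{Lower bounds.}
The first two bounds cannot be improved by any algorithm whose output is a function of the hypotheses it received, even one that is told the loss (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}). The gain for GLMs is also not explained by the choice of learner. With an exact learner, the Loss OI error after $T$ calls can still be $\Omega(B/\sqrt T)$ (Proposition~\ref{prop:oi}).

\paragraph{Perspective.}
Measured in calls to the learner, omniprediction for convex losses costs essentially as much as the hardest single loss. Our results concern this measure, which is the one used in \cite{GHKRW23}, and which also bounds the number of base hypotheses evaluated at prediction time. Our sample complexity and remaining running time are polynomial, but we do not match the best known sample complexity. We do not treat non-convex losses.

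\paragraph{Structure of this manuscript:}
Section~\ref{sec:overview} explains the ideas and discusses earlier work, and Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:tools} gives a sufficient condition for omniprediction and the update step shared by our algorithms. Section~\ref{sec:glm} treats GLMs, and Section~\ref{sec:general} treats general convex losses. Section~\ref{sec:lower} proves the lower bounds. Two standard probabilistic lemmas are proved in Appendix~\ref{app}.

\section{Technical Overview}
\label{sec:overview}

Let $\ell$ be convex and differentiable. If we act on a prediction $v$ and see the label $y$, the derivative of the loss in the action has the form
\[
 \ell'(y,k_\ell(v))=w(v)(v-y)
\]
for a weight function $w$ that depends on $\ell$. By convexity, the regret of a calibrated predictor $p$ is at most $B$ times the largest correlation between a member of $\C$ and $w(p)(\y-p)$. For GLMs $w\equiv1$, which recovers the omniprediction theorem of \cite{GHKRW23}. Multicalibration controls this correlation for all bounded $w$.

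\subsection{Omniprediction from a random tail.}

The weights that come from convex losses are far from arbitrary. They have bounded variation and satisfy $|w'(v)|\le |w(v)|/\min(v,1-v)$. Thus each is a signed mixture of a constant and indicators of \emph{tails} $\{v\le\theta\}$ and $\{v\ge\theta\}$, and one fixed measure dominates all the mixing measures. It is therefore enough to be multiaccurate on a \emph{random} tail, which takes one call to check. No search over level sets is needed. The dominating density blows up at $0$ and $1$. We absorb this by measuring progress in log loss, whose curvature blows up at the same rate.

\begin{result}[Informal]
With $O(1/\sigma^2)$ calls to a $(\rho,\sigma)$-weak learner for $\C$, one can find a calibrated, multiaccurate predictor that has regret $O(LB\rho)$ against $\Lin(\C,B)$ for all convex $L$-Lipschitz losses.
\end{result}

\subsection{Fast rates in GLMs and beyond.}

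For GLMs, the gradient $p-\y$ does not depend on the loss. A single call therefore returns a good descent direction $c$ for all GLM losses together. The right step along $c$ does depend on the loss. We avoid choosing a step by recalibrating on the joint level sets of $p$ and $c$. For each loss, the best response to the new predictor is at least as good as any function of $p$ and $c$, including the result of an exact line search for that loss. The usual analysis of greedy descent then applies to each loss separately, along one shared sequence of predictors. The final predictor can have multiaccuracy error far larger than its regret.

For other smooth losses, we split the predictions into logarithmically many bands, on each of which $w$ varies by at most a factor of two. We then test one random threshold in each band.

\begin{result}[Informal]
Suppose the learner finds a constant fraction of the best correlation. Then $O(\beta B^2/\eps)$ calls give regret $\eps$ for all GLMs with $\beta$-Lipschitz transfer functions. For fixed smoothness and norm bounds, $O(\eps^{-1}\log(1/\eps))$ calls give regret $\eps$ for all smooth convex losses.
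\end{result}

\subsection{Related Work and Discussion}

The closest works are \cite{GHKRW23} and \cite{GKRSW22}, discussed above. Most later quantitative progress concerns samples or online rounds \cite{OKK25,GT25,NR26,LNR26}. In particular, \cite{OKK25} reach nearly optimal sample complexity. For general convex losses they use an oracle for ReLUs or thresholds of the benchmark hypotheses. Tests that threshold the prediction are central to their proper calibration and to the step calibration of \cite{BHHLZ25}. Our condition asks for such tests to be passed only on average over the threshold. We know of no earlier algorithm that handles all convex Lipschitz losses with $O(1/\sigma^2)$ calls to a weak learner for $\C$.

For GLMs with Lipschitz transfer functions, \cite{HTY25} build an omnipredictor from $O(1/\eps^2)$ single index models, and \cite{BHHJT26} prove that one such model suffices. The latter result counts linear scores, each of which may involve all of $\C$. Our fast rates let the action range over $\R$, as in \cite{GHKRW23}, whereas \cite{HTY25} confine it to the range of the benchmark. Convergence rates for multicalibration boosting, for the loss being boosted, appear in \cite{HLPTV26,YL26}. Casacuberta et al.\ \cite{CGK26a} show that Loss OI requires a form of calibrated multiaccuracy while omniprediction does not, and suggest that going through Loss OI may cost efficiency. Our results confirm this with a quadratic gap. In \cite{CGK26b} the same authors count calls to a different primitive, a conditional multiaccuracy oracle, and prove lower bounds for algorithms whose queries and output are pointwise functions of its answers.

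Several of our ingredients are classical. Splitting by a hypothesis and merging by conditional mean is the update of boosting by branching programs \cite{MM02,Kal04,GKRSW22}. Potentials with large curvature near $0$ and $1$ were used in \cite{KM99}. The recursion behind the rate $1/T$ comes from greedy approximation \cite{Jon92,Zha03,SSZ10}, and smoothing is the usual way to extend it to non-smooth losses. For sufficiently differentiable losses, the bound on $w'/w$ follows from Reid and Williamson's characterization of convex composite losses \cite{RW10}. We give a short direct proof of the form we need. Our lower bound uses independent noisy copies of a hidden bit, in the spirit of \cite{Fre95}, and allows arbitrary aggregation, as in \cite{AGHM21}. What is new here is the reduction to a random tail, and the observation that one sequence of recalibrated predictors attains the single-loss rates for all losses simultaneously.

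We leave open whether the logarithm in Theorem~\ref{thm:smooth} is necessary, and whether optimal numbers of calls and of samples can be attained together.

\section{Preliminaries}
\label{sec:prelims}

Let $(\x,\y)\sim\mD$ be a labelled example in $\X\times\{0,1\}$, and let $p^*(x)=\E[\y\mid\x=x]$. Inside expectations we write $p,c,h$ for $p(\x),c(\x),h(\x)$. For $v\in[0,1]$, let $\bar v=\min(v,1-v)$.

\paragraph{Predictors and calibration:}
Our predictors take finitely many values in $(0,1)$. The calibration error of $p$ is $\ECE(p)=\E\,|\E[\y-p\mid p]|$. For every function $\phi$ we have $|\E[\phi(p)(\y-p)]|\le\|\phi\|_\infty\ECE(p)$. Let $S$ be a union of level sets of $p$ on which $\bar p\le\theta$. Since $|\y-p|=2p(1-p)+(1-2p)(\y-p)$,
\begin{equation}
\label{eq:small}
 \E[\one_S\,|\y-p|]\le 2\theta+\ECE(p).
\end{equation}

\paragraph{Hypotheses and multiaccuracy:}
The class $\C$ consists of functions $\X\to[-1,1]$ and is closed under negation. For a bounded function $f$ of $(x,y)$, let $\cn f=\sup_{c\in\C}|\E[cf]|$. This is a seminorm, it is at most $\E|f|$, and $|\E[hf]|\le B\cn f$ for $h\in\Lin(\C,B)$. For $S\subseteq\X$ we write
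\[
 M(p;S)=\cn{\one_S(\y-p)},\qquad M(p)=M(p;\X).
\]
Thus $M(p)$ is the multiaccuracy error of $p$.

\paragraph{Loss functions and decision functions:}
A loss $\ell(y,t)$ comes with an interval of allowed actions $t$. We put $\ell(v,t)=v\ell(1,t)+(1-v)\ell(0,t)$ and, following \cite{GHKRW23}, $\partial\ell(t)=\ell(1,t)-\ell(0,t)$. Then
\begin{equation}
\label{eq:oi}
 \ell(y,t)=\ell(v,t)+(y-v)\,\partial\ell(t).
\end{equation}
Convexity, Lipschitz bounds and the derivative $\ell'$ refer to the action. Let $k_\ell(v)$ be any allowed action that minimizes $\ell(v,\cdot)$. The risk and regret of $p$ are
\[
 R_\ell(p)=\E[\ell(\y,k_\ell(p))],\qquad
 \Reg_{\ell,B}(p)=R_\ell(p)-\inf_{h\in\Lin(\C,B)}\E[\ell(\y,h)].
\]
By \eqref{eq:oi} and the optimality of $k_\ell$, every other decision function $k$ satisfies
\begin{equation}
\label{eq:post}
 R_\ell(p)\le\E[\ell(\y,k(p))]+\ECE(p)\cdot\max_{v\in p(\X)}|\partial\ell(k_\ell(v))-\partial\ell(k(v))|.
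\end{equation}
A \emph{transfer function} is a continuous nondecreasing $g':\R\to\R$ whose range contains $(0,1)$. Its GLM loss is $\ell_g(y,t)=g(t)-yt$, with actions in $\R$, where $g$ is an antiderivative of $g'$. Here $\partial\ell_g(t)=-t$ and $g'(k_{\ell_g}(v))=v$.

\paragraph{Weak agnostic learning:}
A learner $\WL$ has sample access to a function $f:\X\to[-1,1]$ under the marginal of $\x$. Its hypotheses map $\X$ to $[-1,1]$ and need not lie in $\C$.

\begin{definition}
\label{def:wl}
Let $0<\sigma\le\rho\le1$, $0<\gamma\le1$ and $\alpha\ge0$.
\begin{enumerate}
\item A \emph{$(\rho,\sigma)$-weak learner} returns either $\bot$ or a hypothesis $c$ with $\E[cf]\ge\sigma$. It returns $\bot$ only if $\cn f<\rho$.
\item A \emph{$(\gamma,\alpha)$-proportional learner} returns a hypothesis $c$ with $\E[cf]\ge\gamma\cn f-\alpha$.
\end{enumerate}
\end{definition}

The learner of \cite[Definition 7.1]{GHKRW23} is of the first kind. The second notion is that of \cite{KK09}. It includes empirical risk minimization, for which $\gamma=1$ and $\alpha$ is the sampling error. We only query functions $f=\one_S(p^*-p)$, for which $\one_S(\y-p)$ is an unbiased label in $[-1,1]$. As in \cite{GHKRW23}, we assume that the learner always meets its guarantee.

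We use the following standard inequality, proved in Appendix~\ref{app}.

\begin{lemma}
\label{lem:mart}
Let $Y_1,\dots,Y_m\in[0,b]$ be an adapted sequence, and let $\mu_t$ be the expectation of $Y_t$ given the past. For all $u>0$, $\Pr[\sum_t(\mu_t-2Y_t)\ge 2bu]\le e^{-u}$.
\end{lemma}

\section{Omniprediction for convex loss functions}
\label{sec:tools}

We begin with the weight function of a convex loss. As noted above, Part (2) below is a form of an inequality of \cite{RW10}.

\begin{lemma}
\label{lem:weight}
Let $\ell$ be convex and differentiable, with actions in $\R$. Suppose $k=k_\ell$ is defined on an interval $I\subseteq(0,1)$, and let $w(v)=\ell'(0,k(v))-\ell'(1,k(v))$. Then for $u,v\in I$:
\begin{enumerate}
\item $\ell'(y,k(v))=w(v)(v-y)$ for all $y\in[0,1]$.
\item $|w(v)-w(u)|\le|w(u)|\,|v-u|/\bar v$. Hence $w$ is locally Lipschitz, and $|w'(v)|\le|w(v)|/\bar v$ almost everywhere.
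\item If $\ell$ is $L$-Lipschitz, then $|w|\le2L$ and $\int_I|w'|\le2L$.
\item Every predictor $p$ with values in $I$ satisfies
\[
 \Reg_{\ell,B}(p)\le B\cn{w(p)(\y-p)}+\ECE(p)\cdot\sup_I|wk|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The map $y\mapsto\ell'(y,k(v))$ is affine with slope $-w(v)$, and it vanishes at $y=v$. This is Part (1).

For Part (2), let $e_y=\ell'(y,k(v))-\ell'(y,k(u))$. By convexity, $e_0$ and $e_1$ are both nonnegative or both nonpositive. By Part (1),
\begin{equation}
\label{eq:e}
 (1-v)e_0+ve_1=\ell'(v,k(v))-\ell'(v,k(u))=w(u)(v-u).
\end{equation}
Therefore $|w(v)-w(u)|=|e_0-e_1|\le\max(|e_0|,|e_1|)\le|w(u)|\,|v-u|/\bar v$.

In Part (3), the bound $|w|\le2L$ is immediate. By Part (2), $w$ is continuous, and it vanishes everywhere if it vanishes somewhere. So it has constant sign. By \eqref{eq:e}, $e_0$ and $e_1$ weakly share this sign whenever $v>u$. Thus $\ell'(0,k(v))=vw(v)$ and $\ell'(1,k(v))=(v-1)w(v)$ are monotone in $v$. Each has constant sign and absolute value at most $L$, so each has total variation at most $L$. Their difference is $w$.

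For Part (4), convexity and Part (1) give $\ell(\y,k(p))-\ell(\y,h)\le w(p)(\y-p)(h-k(p))$. Take expectations, and bound the terms with $h$ and with $k(p)$ separately.
\end{proof}

\subsection{Omniprediction from calibration and tail multiaccuracy}

\begin{definition}
For a predictor $p$, let $S_\theta(p)=\{x:p(x)\le\theta\}$ if $\theta\le1/2$, and $S_\theta(p)=\{x:p(x)\ge\theta\}$ if $\theta>1/2$. For $\rho\ge0$, define
\[
 \Tail_\rho(p)=\int_0^1\big(M(p;S_\theta(p))-\rho\big)_+\,\frac{d\theta}{\bar\theta}.
\]
\end{definition}

\begin{theorem}
\label{thm:tail}
Let $\ell$ be convex and $L$-Lipschitz, with actions in $[-B,B]$. For every predictor $p$ and every $\rho\ge0$,
\[
 \Reg_{\ell,B}(p)\le 2LB\,\big(M(p)+\rho+\Tail_\rho(p)+3\,\ECE(p)\big).
\]
\end{theorem}

\begin{proof}
Extend each $\ell(y,\cdot)$ continuously to $\R$, with slope $-L$ to the left of $-B$ and slope $L$ to the right of $B$. The extension is convex and $L$-Lipschitz, and $k_\ell(v)\in[-B,B]$ is now a minimizer over $\R$. Fix $\tau>0$, and let $\tilde\ell(y,t)$ be the average of $\ell(y,\cdot)$ over $[t-\tau,t+\tau]$. This loss is convex, differentiable and $L$-Lipschitz, and $|\tilde\ell-\ell|\le L\tau$. It has an optimal decision function $\tilde k$ on $(0,1)$ with $|\tilde k|\le B+\tau$. Let $w$ be its weight function.

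We apply \eqref{eq:post} with $k=\tilde k$, using that $\partial\ell$ is $2L$-Lipschitz, and then apply Lemma~\ref{lem:weight}(4) to $\tilde\ell$. This gives
\begin{equation}
\label{eq:tail1}
 \Reg_{\ell,B}(p)\le B\cn{w(p)(\y-p)}+\big(2L(2B+\tau)+2L(B+\tau)\big)\ECE(p)+2L\tau.
\end{equation}
By the fundamental theorem of calculus,
\[
 w(p)=w(1/2)-\int_0^{1/2}w'(\theta)\one_{S_\theta(p)}\,d\theta+\int_{1/2}^1w'(\theta)\one_{S_\theta(p)}\,d\theta.
\]
The triangle inequality and Parts (2) and (3) of Lemma~\ref{lem:weight} now give
\begin{align*}
 \cn{w(p)(\y-p)}
 &\le2L\,M(p)+\rho\int_0^1|w'(\theta)|\,d\theta+\int_0^1|w'(\theta)|\big(M(p;S_\theta(p))-\rho\big)_+d\theta\\
 &\le2L\big(M(p)+\rho+\Tail_\rho(p)\big).
\end{align*}
Substitute this into \eqref{eq:tail1} and let $\tau\to0$.
\end{proof}

Some condition beyond calibrated multiaccuracy is needed here. Let $\x$ be uniform on $\{\pm1\}^2$, let $\C=\{\pm1,\pm x_1,\pm x_2\}$, and take $p=1/2+x_1/4$ and $p^*=p+x_1x_2/4$. Then $\ECE(p)=M(p)=0$. For the loss with $\ell(0,t)=t^2$ and $\ell(1,t)=3(1-t)^2$, we have $k_\ell(p)=0.7+0.2x_1$. Adding $sx_2$ to this action changes the expected loss by $s/5+2s^2$. Taking $s=-1/20$ shows that $\Reg_{\ell,1}(p)\ge1/200$.

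\subsection{An update that serves every loss}

Fix a precision $\eta\le1/4$ that is a power of two, and let $G=\{\eta,3\eta,\dots,1-\eta\}$. A smaller $\eta$ costs samples and time, but it does not affect our bounds on the number of calls.

\begin{definition}
For $G$-valued predictors $p$ and $q$, we say that $q$ \emph{refines} $p$ if
\[
 \E\,\big|\E[\y-q\mid p,q]\big|\le2\eta .
\]
\end{definition}

If $q$ refines $p$, then $\ECE(q)\le2\eta$. If $\ECE(p)\le2\eta$, then $p$ refines itself.

The procedure $\Refine(f_1,\dots,f_r)$ takes $r\le3$ functions $\X\to[-1,1]$. Let $z(x)$ be the tuple of their values, rounded to the nearest multiples of $\eta$. The rounding leaves $G$-valued arguments unchanged. The procedure draws a fresh sample, computes the mean label on each level set of $z$ (using $1/2$ if the set is not hit), and rounds it to $G$. It returns the resulting predictor $q$, which is a function of $z$. With no arguments, it returns a constant. The next lemma is proved in Appendix~\ref{app}.

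\begin{lemma}
\label{lem:sample}
With $O((\eta^{-r}+\log(1/\delta))/\eta^2)$ samples, the output of $\Refine$ satisfies
\begin{equation}
\label{eq:refine}
 \E\,\big|\E[\y\mid z]-q\big|\le2\eta
\end{equation}
with probability at least $1-\delta$.
\end{lemma}

In our proofs we assume that \eqref{eq:refine} always holds. Formally, we analyze the run in which any output violating \eqref{eq:refine} is replaced by the rounding of $\E[\y\mid z]$ to $G$. We choose the sample sizes so that, by a union bound, this run agrees with the real one with probability at least $1-\delta/2$.

The next two lemmas say that a correlated hypothesis forces the predictor to move, and that moving helps every loss.

\begin{lemma}
\label{lem:move}
Let $q$ be the output of $\Refine$ on arguments that include a $G$-valued predictor $p$ and a hypothesis $c$. Then $q$ refines $p$, and for every $\phi:G\to\R$,
\[
 \E[\phi(p)\,c\,(\y-p)]\le\E\big[|\phi(p)|\,|q-p|\big]+3\eta\|\phi\|_\infty.
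\]
\end{lemma}

\begin{proof}
Both $p$ and $q$ are functions of $z$, so \eqref{eq:refine} implies that $q$ refines $p$. The function $\phi(p)c$ is within $\eta\|\phi\|_\infty$ of a function of $z$ bounded by $\|\phi\|_\infty$. Hence $\E[\phi(p)c(\y-q)]\le3\eta\|\phi\|_\infty$. Add $\E[\phi(p)c(q-p)]$ to both sides.
\end{proof}

\begin{lemma}
\label{lem:gain}
Suppose $q$ refines $p$, and $|\partial\ell(k_\ell(u))-\partial\ell(k_\ell(v))|\le\Lambda$ for all $u,v\in G$. Then
\[
 R_\ell(p)-R_\ell(q)\ge\E\big[\ell(q,k_\ell(p))-\ell(q,k_\ell(q))\big]-2\eta\Lambda\ge-2\eta\Lambda.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:oi}, $R_\ell(p)-R_\ell(q)$ equals the displayed expectation plus
\[
 \E\big[(\y-q)\big(\partial\ell(k_\ell(p))-\partial\ell(k_\ell(q))\big)\big].
\]
This is at least $-2\eta\Lambda$, because $q$ refines $p$. The second inequality holds by the optimality of $k_\ell(q)$.
\end{proof}

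In the language of \cite{GHKRW23}, this proof uses that $q$ is Loss OI against the single hypothesis $k_\ell\circ p$. For smooth losses, the gain can be made explicit.

\begin{definition}
\label{def:smooth}
A convex differentiable loss $\ell$ with actions in $\R$ is \emph{$(\beta,W,D)$-smooth} if:
\begin{enumerate}
\item $k_\ell(v)$ exists and lies in $[-D,D]$ for all $v\in[\eta,1-\eta]$.
\item On $[-D,D]$, the functions $\ell'(0,\cdot)$ and $\ell'(1,\cdot)$ are $\beta$-Lipschitz, and $\partial\ell$ is $W$-Lipschitz.
\end{enumerate}
\end{definition}

For such a loss, $|w|\le W$ on $[\eta,1-\eta]$. The parameter $D$ will appear only in terms that are multiplied by $\eta$. For example, the logistic loss is $(1/4,1,\ln(1/\eta))$-smooth.

\begin{lemma}
\label{lem:smooth}
Let $\ell$ be $(\beta,W,D)$-smooth. Suppose that $\ECE(p)\le2\eta$ and that $q$ refines $p$. Then
\begin{align}
 \Reg_{\ell,B}(p)&\le B\cn{w(p)(\y-p)}+2\eta WD,\label{eq:cert}\\
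 \Reg_{\ell,B}(p)-\Reg_{\ell,B}(q)&\ge\frac1{2\beta}\E[w(p)^2(q-p)^2]-4\eta WD.\label{eq:descent}
\end{align}
\end{lemma}

\begin{proof}
The first bound is Lemma~\ref{lem:weight}(4). For the second, fix $u,v\in G$ and let $F=\ell(v,\cdot)$. Between $k_\ell(v)$ and $k_\ell(u)$, the derivative $F'$ is monotone and $\beta$-Lipschitz, and it goes from $0$ to $w(u)(u-v)$. Write $m=|w(u)(u-v)|$. The two points are at least $m/\beta$ apart, and $|F'|\ge m-\beta s$ at distance $s$ from $k_\ell(u)$. So
\[
 F(k_\ell(u))-F(k_\ell(v))\ge\int_0^{m/\beta}(m-\beta s)\,ds=\frac{m^2}{2\beta}.
\]
Now apply Lemma~\ref{lem:gain} with $\Lambda=2WD$.
\end{proof}

\section{Fast rates for Generalized Linear Models}
\label{sec:glm}

Algorithm~\ref{alg:glm} has no step size, and it does not depend on the loss or on $B$.

\begin{algorithm}[ht]
\caption{Omniprediction for GLMs}
\label{alg:glm}
\textbf{Input:} A number of rounds $T$ and a $(\gamma,\alpha)$-proportional learner $\WL$.
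\begin{algorithmic}
\STATE $p_0\gets\Refine()$
\FOR{$t=0,\dots,T-1$}
 \STATE $c_t\gets\WL(p^*-p_t)$
 \STATE $p_{t+1}\gets\Refine(p_t,c_t)$
\ENDFOR
\RETURN $p_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:glm}
With probability at least $1-\delta$, the output of Algorithm~\ref{alg:glm} has the following property. For all $B,\beta,D>0$ and every $\beta$-Lipschitz transfer function $g'$ with $|k_{\ell_g}|\le D$ on $[\eta,1-\eta]$,
\[
 \Reg_{\ell_g,B}(p_T)\le\frac{2\beta B^2}{\gamma^2T}+\frac{B(\alpha+3\eta)}\gamma+(4T+2)\eta D.
\]
\end{theorem}

\begin{proof}
The loss $\ell_g$ is $(\beta,1,D)$-smooth, and $w\equiv1$. Define
\[
 d_t=\E[(p_{t+1}-p_t)^2]^{1/2},\qquad
 a_t=\Reg_{\ell_g,B}(p_t)-\frac{B(\alpha+3\eta)}\gamma-(4t+2)\eta D.
\]
The learner's guarantee and Lemma~\ref{lem:move} give $\gamma M(p_t)-\alpha\le d_t+3\eta$. So \eqref{eq:cert} and \eqref{eq:descent} imply
\[
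 a_t\le\frac{Bd_t}\gamma,\qquad a_t-a_{t+1}\ge\frac{d_t^2}{2\beta}\qquad(0\le t<T).
\]
If $a_T\le0$, we are done. Otherwise $a_0\ge\dots\ge a_T>0$, and
\[
 \frac1{a_{t+1}}-\frac1{a_t}\ge\frac{a_t-a_{t+1}}{a_t^2}\ge\frac{\gamma^2}{2\beta B^2}.
\]
Summing over $t$ gives $a_T\le2\beta B^2/(\gamma^2T)$.
\end{proof}

Thus if $\alpha\le\gamma\eps/(4B)$, then $T=\lceil4\beta B^2/(\gamma^2\eps)\rceil$ calls give regret $\eps$, for a polynomially small $\eta$.

\subsection{General transfer functions}

The same predictor adapts to the regularity of an arbitrary transfer function. Let
\[
 \omega_g(\tau)=\min\Big\{1,\ \sup_t\big(g'(t+\tau)-g'(t)\big)\Big\}.
\]

\begin{corollary}
\label{cor:modulus}
Let $\tau=B/(\gamma\sqrt T)$. On the event of Theorem~\ref{thm:glm}, every transfer function with $|k_{\ell_g}|\le D$ on $[\eta,1-\eta]$ satisfies
\[
 \Reg_{\ell_g,B}(p_T)\le3\tau\,\omega_g(\tau)+\frac{B(\alpha+3\eta)}\gamma+(4T+2)\eta(D+\tau).
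\]
\end{corollary}

\begin{proof}
Clip $g'$ to $[0,1]$, keeping $g$ unchanged on the interval where $0\le g'\le1$. This preserves $k_{\ell_g}$ and the risk of $p_T$. It can only decrease $g$ elsewhere, so it can only increase the regret. We may therefore assume that $g'(t+\tau)-g'(t)\le\omega$ for all $t$, where $\omega$ is the original value of $\omega_g(\tau)$.

Let $\tilde g(t)$ be the average of $g$ over $[t-\tau/2,t+\tau/2]$. Then $\tilde g'$ is $(\omega/\tau)$-Lipschitz. For $0\le s\le\tau/2$ we have $0\le g(t+s)+g(t-s)-2g(t)\le s\omega$, so $0\le\tilde g-g\le\tau\omega/8$. If $g'(t)=v$, then $\tilde g'(t-\tau/2)\le v\le\tilde g'(t+\tau/2)$. Hence $\tilde g'$ is a transfer function, and we may choose $k_{\ell_{\tilde g}}$ within $\tau/2$ of $k_{\ell_g}$. By \eqref{eq:post},
\[
 \Reg_{\ell_g,B}(p_T)\le\Reg_{\ell_{\tilde g},B}(p_T)+\tau\omega/8+\eta\tau.
\]
Apply Theorem~\ref{thm:glm} to $\tilde g$, with $\beta=\omega/\tau$ and with $D+\tau/2$ in place of $D$.
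\end{proof}

The main term is $O(T^{-1/2})$ for every GLM, which is the rate of \cite{GHKRW23}. It is $O(T^{-(1+\nu)/2})$ when $g'$ is H\"older continuous with exponent $\nu$.

\section{Efficient algorithms for general convex losses}
\label{sec:general}

\subsection{Lipschitz losses}

Here we use the weak learner of \cite{GHKRW23}. Given $\delta\in(0,1)$, let $n=1+\lceil192(1+\ln(2/\delta))/\rho^2\rceil$, and choose $\eta$ such that
\begin{equation}
\label{eq:eta}
 \eta\le\frac{\sigma^2}{20},\qquad\eta\le\frac\rho{8n+12},\qquad(4n+2)\,\eta\ln(1/\eta)\le0.3.
\end{equation}
This is possible with $1/\eta$ polynomial in $1/\sigma$ and $\log(1/\delta)$. Let $\pi(\theta)=(8\bar\theta)^{-1/2}$, which is a probability density on $(0,1)$.

\begin{algorithm}[ht]
\caption{Omniprediction for convex Lipschitz losses}
\label{alg:lip}
\textbf{Input:} A $(\rho,\sigma)$-weak learner $\WL$.
\begin{algorithmic}
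\STATE $p_0\gets\Refine()$
\FOR{$t=0,\dots,n-1$}
 \STATE Draw $\theta_t\sim\pi$. Set $S\gets S_{\theta_t}(p_t)$ and $q\gets p_t$.
 \WHILE{for some $U\in\{\X,S\}$, $\WL(\one_U(p^*-q))$ returns $c\ne\bot$}
  \STATE $q\gets\Refine(p_t,q,\one_Uc)$
 \ENDWHILE
 \STATE $p_{t+1}\gets q$
\ENDFOR
\RETURN $p_n$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:lip}
With probability at least $1-\delta$, Algorithm~\ref{alg:lip} has the following properties.
\begin{enumerate}
\item It makes at most $4/\sigma^2+2n$ calls to $\WL$. For constant $\delta$, this is $O(1/\sigma^2)$.
\item Its output is calibrated and multiaccurate: $\ECE(p_n)\le2\eta$ and $M(p_n)\le\rho$.
\item For all $L,B>0$ and every convex $L$-Lipschitz loss with actions in $[-B,B]$,
\[
 \Reg_{\ell,B}(p_n)\le7LB\rho.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Consider an update in the inner loop, from $q$ to $q'$. By Lemma~\ref{lem:move}, $q'$ refines both $p_t$ and $q$, and $\E|q'-q|\ge\sigma-3\eta$. Apply Lemma~\ref{lem:gain} to the squared loss $(y-t)^2$, with $\Lambda=2$. It shows that the squared loss drops by at least $(\sigma-3\eta)^2-4\eta\ge\sigma^2/2$. So there are at most $2/\sigma^2$ updates over all rounds. The loop condition is evaluated once per update and once more per round, with at most two calls each time. This proves Part (1).

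At the end of round $t$, the predictor $p_{t+1}$ refines $p_t$, and
\begin{equation}
\label{eq:exit}
 M(p_{t+1})\le\rho,\qquad M(p_{t+1};S_{\theta_t}(p_t))\le\rho.
\end{equation}
This proves Part (2).

For Part (3), we first show that a violation on the chosen tail forces progress in log loss. Fix a round, and write $p=p_t$, $q=p_{t+1}$, $\theta=\theta_t$ and $S=S_\theta(p)$. Define
\[
 Y_t=\frac{(M(p;S)-\rho)_+^2}{12\bar\theta},\qquad
 H_t=\E\Big[(\sqrt q-\sqrt p)^2+(\sqrt{1-q}-\sqrt{1-p})^2\Big].
\]
We claim that $Y_t\le H_t$. If $S$ is empty, then $Y_t=0$. Otherwise $\bar\theta\ge\eta$. Suppose that $\theta\le1/2$. The set $S$ is determined by $p$, the predictor $q$ refines $p$, and $\ECE(p)\le2\eta$. Hence
\[
 \E[\one_Sq]\le\E[\one_S\y]+2\eta\le\E[\one_Sp]+4\eta,
\]
and so $\E[\one_S(\sqrt q+\sqrt p)^2]\le2(2\theta+4\eta)\le12\theta$. By \eqref{eq:exit} and the Cauchy--Schwarz inequality,
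\[
 M(p;S)-\rho\le\E[\one_S|q-p|]\le\sqrt{12\theta H_t}.
\]
For $\theta>1/2$, the same argument applies to $1-p$, $1-q$ and $1-\y$. This proves the claim.

Now apply Lemma~\ref{lem:gain} to the log loss $-y\ln t-(1-y)\ln(1-t)$, with $\Lambda=2\ln(1/\eta)$. The integrand in that lemma is the Kullback--Leibler divergence between the Bernoulli distributions with means $q$ and $p$. It is at least their squared Hellinger distance, which is the integrand of $H_t$. So round $t$ lowers the log loss by at least $H_t-4\eta\ln(1/\eta)$. The log loss is nonnegative. By \eqref{eq:post} with $k\equiv1/2$, it starts at no more than $\ln2+2\eta\ln(1/\eta)$. Thus, by \eqref{eq:eta},
\[
 \sum_{t<n}Y_t\le\ln2+(4n+2)\eta\ln(1/\eta)\le1.
\]
In particular, each $Y_t$ lies in $[0,1]$.

Let $\mu_t$ be the expectation of $Y_t$ given the history before $\theta_t$ is drawn. By Lemma~\ref{lem:mart}, with probability at least $1-\delta/2$ we have $\sum_t\mu_t\le2+2\ln(2/\delta)$. On this event, some $s\in\{1,\dots,n-1\}$ has $\mu_s\le\rho^2/96$. By the Cauchy--Schwarz inequality,
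\[
 \Tail_\rho(p_s)^2\le
 \int_0^1\frac{\big(M(p_s;S_\theta(p_s))-\rho\big)_+^2}{\bar\theta}\,\pi(\theta)\,d\theta
 \cdot\int_0^1\frac{d\theta}{\pi(\theta)\bar\theta}
 =12\mu_s\cdot8\le\rho^2.
\]
Neither the event nor $s$ depends on a loss.

Let $\ell$ be as in Part (3). Since $s\ge1$, we have $M(p_s)\le\rho$, and Theorem~\ref{thm:tail} gives $\Reg_{\ell,B}(p_s)\le LB(6\rho+12\eta)$. By Lemma~\ref{lem:gain} with $\Lambda=4LB$, each later round increases the regret by at most $8LB\eta$. Therefore
\[
 \Reg_{\ell,B}(p_n)\le LB\big(6\rho+(8n+12)\eta\big)\le7LB\rho.\qedhere
\]
\end{proof}

\subsection{Smooth losses}

Let $n=2^K$ with $K\ge1$, and let $\eta\le1/(2n)$. The \emph{bands} are the intervals $(2^{-i-1},2^{-i}]$ for $i=1,\dots,K$, together with their reflections under $v\mapsto1-v$. There are $2K$ bands, and their lengths $|J|$ sum to at most $1$. Since $1/2\notin G$, no point of $G$ lies in two bands. Every $v$ in the closure of a band $J$ satisfies $|J|\le\bar v\le2|J|$.

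\begin{algorithm}[ht]
\caption{Omniprediction for smooth convex losses}
\label{alg:smooth}
\textbf{Input:} A number of rounds $n=2^K$ and a $(\gamma,\alpha)$-proportional learner $\WL$.
\begin{algorithmic}
\STATE $p_0\gets\Refine()$
\FOR{$t=0,\dots,n-1$}
 \FOR{each band $J$}
  \STATE Let $\theta$ be the left endpoint of $J$ with probability $1/2$, and uniform in $J$ otherwise.
  \STATE $S_{J,t}\gets\{x:p_t(x)\in J,\ p_t(x)\ge\theta\}$
  \STATE $c_{J,t}\gets\WL(\one_{S_{J,t}}(p^*-p_t))$
 \ENDFOR
 \STATE $p_{t+1}\gets\Refine\big(p_t,\sum_J\one_{S_{J,t}}c_{J,t}\big)$
\ENDFOR
\RETURN $p_n$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:smooth}
Algorithm~\ref{alg:smooth} makes $2n\log_2n$ calls to $\WL$. With probability at least $1-\delta$, for all $B,\beta,W,D>0$ and every $(\beta,W,D)$-smooth loss,
\[
 \Reg_{\ell,B}(p_n)\le\frac{512\beta B^2/\gamma^2+195\,WB\ln(4/\delta)}n
 +\frac{4WB(2K\alpha+3\eta)}\gamma+(4n+2)\eta WD.
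\]
\end{theorem}

\begin{proof}
We first define a good event that does not depend on the loss. Let $Y_{J,t}=M(p_t;S_{J,t})$, and let $\mu_{J,t}$ be its expectation given the history before round $t$. By \eqref{eq:small}, $Y_{J,t}\le4|J|+2\eta\le6|J|$. For $0\le j<K$, put
\[
 Z_{J,j}=\Big(\sum_{t=2^j}^{2^{j+1}-1}(\mu_{J,t}-2Y_{J,t})\Big)_+,\qquad
 Z=\sum_{j=0}^{K-1}2^{-(K-1-j)}\sum_JZ_{J,j}.
\]
By Lemma~\ref{lem:mart}, each variable $V=Z_{J,j}/(12|J|)$ has $\Pr[V\ge u]\le e^{-u}$, and hence $\E[e^{V/2}]\le2$. The variable $Z$ is a nonnegative combination of these, with total weight at most $24$. So Jensen's inequality gives $\E[e^{Z/48}]\le2$. With probability at least $1-\delta/2$, therefore, $Z\le48\ln(4/\delta)$. Assume that this holds.

Now fix the loss and $B$. Let $w_J\le W$ be the maximum of $|w|$ on the closure of $J$. By Lemma~\ref{lem:weight}(2), on $J$ we have $w_J\le2|w|$, and $|w'|\le w_J/|J|$ almost everywhere. If $\theta_0$ is the left endpoint of $J$, then $w(v)=w(\theta_0)+\int_Jw'(\theta)\one[v\ge\theta]\,d\theta$ for $v\in J$. By the triangle inequality and the distribution of $\theta$ in the algorithm,
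\[
 \cn{\one[p_t\in J]\,w(p_t)(\y-p_t)}\le2w_J\,\mu_{J,t}.
\]
Predictions outside all bands have $\bar p_t\le1/(2n)$. By \eqref{eq:small}, they contribute at most $2W/n$ to $\cn{w(p_t)(\y-p_t)}$. So \eqref{eq:cert} gives
\begin{equation}
\label{eq:s1}
 \Reg_{\ell,B}(p_t)\le2B\sum_Jw_J\,\mu_{J,t}+\frac{2WB}n+2\eta WD.
\end{equation}
Let $d_t=\E[w(p_t)^2(p_{t+1}-p_t)^2]^{1/2}$. Apply Lemma~\ref{lem:move} with $\phi=w_J$ on each band $J$ and $\phi=0$ elsewhere, so that $\phi\le2|w|$. Together with the learner's guarantee, it gives
\begin{equation}
\label{eq:s2}
 \gamma\sum_Jw_JY_{J,t}\le2d_t+W(2K\alpha+3\eta).
\end{equation}
Define
\[
 a_t=\Reg_{\ell,B}(p_t)-\frac{2WB}n-\frac{4WB(2K\alpha+3\eta)}\gamma-(4t+2)\eta WD.
\]
By \eqref{eq:cert}, $a_1\le WB$. By \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:descent}, for $t<n$,
\[
 a_t\le\frac{8Bd_t}\gamma+2B\sum_Jw_J(\mu_{J,t}-2Y_{J,t}),\qquad
 a_t-a_{t+1}\ge\frac{d_t^2}{2\beta}.
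\]

We may assume that $a_n>0$, so that the $a_t$ are positive and nonincreasing. Let $m=2^j$ and $A_j=ma_m$. For $j<K$, the second inequality and the Cauchy--Schwarz inequality give $\sum_{t=m}^{2m-1}d_t\le\sqrt{2\beta A_j}$. Summing the first inequality over the same range,
\begin{align*}
 A_{j+1}\le2\sum_{t=m}^{2m-1}a_t
 &\le\frac{16B}\gamma\sqrt{2\beta A_j}+4WB\sum_JZ_{J,j}\\
 &\le\frac{A_j}2+\frac{256\beta B^2}{\gamma^2}+4WB\sum_JZ_{J,j}.
\end{align*}
Unrolling this recursion gives $na_n=A_K\le WB+512\beta B^2/\gamma^2+4WBZ$. The theorem follows from the bound on $Z$ and the definition of $a_n$.
\end{proof}

\section{Complexity Comparison}
\label{sec:lower}

The output of each algorithm above depends on $x$ only through the hypotheses returned by the learner. The same is true of the algorithms of \cite{GKRSW22,GHKRW23}. We prove lower bounds for all algorithms with this property. They may know the distribution and the loss, and they may combine the hypotheses in any way. The table shows the number of calls needed for error $\eps$, with all other parameters constant and $\alpha$ small enough.

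\begin{center}
\begin{tabular}{llll}
\hline
Guarantee & Learner & Upper bound & Lower bound\\
\hline
Omniprediction, convex Lipschitz & weak, $\rho=\Theta(\eps)$ & $O(1/\sigma^2)$ & $\Omega(1/\sigma^2)$\\
Omniprediction, Lipschitz transfer & proportional & $O(1/\eps)$ & $\Omega(1/\eps)$\\
Omniprediction, smooth convex & proportional & $O(\eps^{-1}\log\eps^{-1})$ & $\Omega(1/\eps)$\\
Loss OI, GLMs & proportional & $O(1/\eps^2)$ \cite{GHKRW23} & $\Omega(1/\eps^2)$\\
\hline
\end{tabular}
\end{center}

\subsection{A single loss needs as many calls}

Call a learner \emph{exact} if it returns a member of $\C$ with maximum correlation.

\begin{theorem}
\label{thm:lower}
Let $\gamma\in(0,1]$ and $\alpha,\beta,B>0$. Let $T\ge1/(4\gamma^2)$ be an integer, and put $\tau=B/(\gamma\sqrt T)$. There are a distribution, a class $\C$, a $(\gamma,\alpha)$-proportional learner, and a $\beta$-Lipschitz transfer function $g'$ with range $[0,1]$, such that every $a:\X\to\R$ that is a function of at most $T$ outputs of the learner satisfies
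\[
 \E[\ell_g(\y,a)]-\inf_{h\in\Lin(\C,B)}\E[\ell_g(\y,h)]\ge\frac1{16}\min(\beta\tau^2,\tau).
\]
For $\gamma=1$, the same holds for an exact learner, with $17$ in place of $16$.
\end{theorem}

\begin{proof}
Let $\lambda=1/(2\sqrt T)\le\gamma$, and let $N\ge1/\alpha^2$. A point is $x=(s,x_1,\dots,x_N)\in\{\pm1\}^{N+1}$. The bit $s$ is uniform, and given $s$, the $x_i$ are independent with mean $\lambda s$. Their average $\hat x$ satisfies $\E|\hat x-\lambda s|\le N^{-1/2}$. Let
\[
 \C=\{\pm1,\pm(\lambda/\gamma)s\},\qquad\C'=\{\pm1,\pm x_1,\dots,\pm x_N\}.
\]
On input $f$, the learner returns the member of $\C'$ that is most correlated with $f$. This correlation is at least $\max(|\E f|,|\E[\hat xf]|)\ge\gamma\cn f-\alpha$, as required.

Let $b=\min(\beta,1/\tau)$, and let $g'(t)$ be $1/2+bt$ clipped to $[0,1]$. Put $h=\tau s/2=B(\lambda/\gamma)s$, which lies in $\Lin(\C,B)$, and let $p^*=g'(h)$. The function $g'$ has slope $b$ on $[-\tau/2,\tau/2]$. Writing $\Pi$ for the projection onto this interval,
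\[
 \ell_g(p^*,a)-\ell_g(p^*,h)=\int_h^a\big(g'(u)-g'(h)\big)\,du\ge\frac b2(\Pi a-h)^2.
\]
The function $a$ depends only on $x_I=(x_i)_{i\in I}$, for some set $I$ of size at most $T$. Let $m=\E[s\mid x_I]$. We bound $\E[m^2]$ by mutual information, using Pinsker's inequality, conditional independence, and the bound of Kullback--Leibler divergence by $\chi^2$ divergence:
\[
 \tfrac12\E[m^2]\le\mathrm I(s;x_I)\le\sum_{i\in I}\mathrm I(s;x_i)\le T\lambda^2=\tfrac14.
\]
Hence $\E[(\Pi a-h)^2]\ge(\tau^2/4)(1-\E[m^2])\ge\tau^2/8$, and the excess loss is at least $b\tau^2/16$.

For $\gamma=1$, take $\C'$ itself as the base class, so that the learner is exact. The hypothesis $B\hat x$ lies in $\Lin(\C',B)$. Since $\ell_g$ is $1$-Lipschitz, its loss is within $B/\sqrt N$ of the loss of $h$. Take $N$ large enough.
\end{proof}

This matches the main terms of Theorem~\ref{thm:glm} and Corollary~\ref{cor:modulus} in all of $\beta$, $B$, $\gamma$ and $T$. It also shows that Theorem~\ref{thm:lip} is tight.

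\begin{corollary}
\label{cor:lower}
Let $0<\sigma\le\rho\le1/256$ and $B>0$. There are a distribution, a class, a $(\rho,\sigma)$-weak learner and one convex $1$-Lipschitz loss for which regret $7B\rho$ requires more than $(256\sigma)^{-2}$ hypotheses from the learner.
\end{corollary}

\begin{proof}
Let $T=\lfloor(256\sigma)^{-2}\rfloor$, which is at least $\rho^2/(2\sigma^2)$. We use Theorem~\ref{thm:lower} with $\beta=1/\tau$, and modify the learner to return $\bot$ when $\cn f<\rho$. If $\sigma\le\rho/2$, take $\gamma=2\sigma/\rho$ and $\alpha=\sigma$. The learner is then $(\rho,\sigma)$-weak, we have $T\ge1/(4\gamma^2)$, and the regret is at least $\tau/16\ge8B\rho$. If $\sigma>\rho/2$, take the exact learner. The regret is then at least $B/(17\sqrt T)\ge128B\rho/17>7B\rho$.
\end{proof}

\subsection{Loss OI requires quadratically more calls}

By \eqref{eq:oi}, the Loss OI error of $p$ for a GLM loss and the class $\Lin(\C,B)$, as defined in \cite{GHKRW23}, equals
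\[
 \sup_{h\in\Lin(\C,B)}\big|\E[(\y-p)(k_{\ell_g}(p)-h)]\big|.
\]
We bound it from below using the well-known fact that majority has large degree-one Fourier coefficients. Such coefficients also underlie a lower bound in \cite{CGK26b}.

\begin{proposition}
\label{prop:oi}
For every $T\ge1$, there are a distribution and a class $\C$ such that every predictor $p$ that is a function of at most $T$ members of $\C$ has $M(p)\ge1/(4\sqrt T)$. For every GLM loss, its Loss OI error for $\Lin(\C,B)$ is at least $B/(4\sqrt T)$.
\end{proposition}

\begin{proof}
Let $\x$ be uniform on $\{\pm1\}^{2T+1}$, let $\y=\one[\sum_j\x_j>0]$, and let $\C$ consist of $\pm1$ and the signed coordinates. The predictor does not depend on some coordinate $i$. Hence
\[
 \E[\x_i(\y-p)]=\E[\x_i\y]=\frac12\binom{2T}T4^{-T}\ge\frac1{4\sqrt T}.
\]
For the second claim, the hypotheses $h=Bx_i$ and $h=-Bx_i$ give expectations that differ by at least $2B/(4\sqrt T)$. So one of them has absolute value at least $B/(4\sqrt T)$.
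\end{proof}

\appendix
\section{Additional proofs}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
For $s\in[0,1]$ we have $e^{-s}\le1-s/2$. So the expectation of $e^{-Y_t/b}$ given the past is at most $e^{-\mu_t/(2b)}$. By induction, $\E[\exp(\sum_t(\mu_t-2Y_t)/(2b))]\le1$. Now apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
The pair $(z,\y)$ takes at most $N=2(2/\eta+1)^r$ values. Let $P$ be its distribution, and let $\hat P$ be the empirical distribution of $m$ samples. By the Cauchy--Schwarz inequality, $\E\|P-\hat P\|_1\le\sqrt{N/m}$. Changing one sample changes this norm by at most $2/m$. By McDiarmid's inequality, $m=O((N+\log(1/\delta))/\eta^2)$ samples ensure that $\|P-\hat P\|_1\le\eta$ with probability at least $1-\delta$.

Let $\hat y(z)$ be the empirical mean label before rounding. For every value of $z$, including those not hit by the sample, we have $\hat P(z,1)(1-\hat y(z))=\hat P(z,0)\hat y(z)$. Therefore
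\[
 \E\,\big|\E[\y\mid z]-\hat y(z)\big|
 =\sum_z\big|(P-\hat P)(z,1)\,(1-\hat y(z))-(P-\hat P)(z,0)\,\hat y(z)\big|
 \le\|P-\hat P\|_1.
\]
Rounding to $G$ adds at most $\eta$.
\end{proof}

\end{document}
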